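\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\At}{\tilde A}
\newcommand{\AH}{\hat A_H}
\newcommand{\ind}{\mathbf{1}}

\title{A Sharp Logarithmic Factor for Huber Matrix Completion\\ with Asymmetric Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

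\begin{document}
\maketitle

\begin{abstract}
Liu and Weng removed the logarithmic dimension factor from the error of the nuclear norm penalized Huber estimator, for finite variance noise that is symmetric or for matrices that are far from square. We show that a restriction of this kind is necessary. Consider $n$ uniformly sampled entries of a large $m\times M$ matrix of rank at most $r$, where $m\le M$ and $d=m+M$. Suppose that $rM\le m\log d$, that $m^{9/5+\varepsilon}\le n\le mM$, and that the entry bound is comparable to the noise level $\sigma$. We construct one matrix and one centered noise law on which, with high probability, the mean squared error is at least of order
\[
\frac{\sigma^2rM}{n}\sqrt{\frac{1+x}{\log(e+x)}},\qquad x=\frac{m\log d}{rM},
\]
for all values of both tuning parameters at once. We also prove a matching upper bound. For square matrices of bounded rank, the best tuned Huber estimator therefore misses the minimax rate in this regime by a factor of exact order $\sqrt{\log d/\log\log d}$. In the same regime, the least squares and square-root estimators lose a power of $d$ under finite variance.
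\end{abstract}

\noindent\textbf{MSC:} Primary 62J99, 62H12; secondary 62F35, 60B20.\\
\textbf{Keywords:} Matrix completion, Huber loss, heavy tailed noise, lower bounds.

\section{Introduction}

Nuclear norm penalization is a standard way to estimate a low rank matrix from a few noisy entries. Under sampling with replacement, its classical error bounds \cite{KLT,NW,Klopp} exceed the minimax lower bound by the logarithm of the dimension. The same factor occurs in the bounds for robust versions of the method \cite{EvdG,Minsker,FWZ,YSZ}.

Liu and Weng \cite{LW} removed this factor for three estimators, using the concentration inequalities of \cite{BvH}. Their theorem for heavy tailed noise has a side condition: the noise must be symmetric, or one side of the matrix must be much longer than the other. We study how far this condition can be relaxed. It turns out that without it, part of the logarithm is really present in the error, and we determine how large that part is.

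\subsection*{Problem setup}

Let $A_0\in\R^{m_1\times m_2}$ satisfy $\rank(A_0)\le r$ and $\|A_0\|_\infty\le a$, where $\|\cdot\|_\infty$ is the largest absolute entry. The data are independent pairs $(X_i,Y_i)$ with
\[
Y_i=\la X_i,A_0\ra+\xi_i,\qquad i=1,\dots,n.
\]
Here $X_i$ equals the matrix unit $e_je_k^T$ with probability $P_{jk}$, and the noise is centered with variance at most $\sigma^2$. Put $m=\min(m_1,m_2)$, $M=\max(m_1,m_2)$ and $d=m_1+m_2$.

For $\tau\in(0,\infty]$, let $\phi_\tau(u)=\max(-\tau,\min(u,\tau))$ and let $l_\tau(u)=\int_0^u\phi_\tau$ be the Huber loss. The estimator of \cite{YSZ,LW} is
\begin{equation}\label{huber}
\AH\in\argmin_{\|A\|_\infty\le a}\Big\{\frac1n\sum_{i=1}^n l_\tau(Y_i-\la X_i,A\ra)+\lambda\|A\|_*\Big\}.
\end{equation}
We measure its error by $\|\AH-A_0\|_F^2/(m_1m_2)$.

\subsection*{The asymmetric noise issue}

For this discussion let the sampling be uniform and $a=\sigma$. The minimax lower bound of \cite{KLT} has order $\sigma^2rM/n$. Yu, Sun and Zhou \cite{YSZ} bound the error of \eqref{huber} by this quantity times $\log d$, apart from a remainder term. Liu and Weng \cite{LW} remove both the logarithm and the remainder if the noise is symmetric or if $M\ge m\log^4d$.

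The difficulty lies in the choice of $\tau$. A small $\tau$ makes the score matrix $\sum_i\phi_\tau(\xi_i)X_i$ concentrate without a logarithm, but it biases the score when the noise is skewed. A larger $\tau$ reduces the bias, but then the rows that happen to contain many outliers inflate the spectral norm of the score.

This conflict shows only that the usual proof fails. Such rows are rare, and the constraint $\|A\|_\infty\le a$ limits the damage done at each outlier. Moreover, Wang and Fan \cite{WF} obtain a rate without logarithms for asymmetric finite variance noise, by running gradient descent on a factorized Huber objective. They assume Bernoulli sampling, incoherence and a sufficiently strong signal. One might therefore expect that a finer analysis would remove the side condition of \cite{LW} altogether.

\subsection*{Our contribution}

Define
\begin{equation}\label{omega}
x=\frac{m\log d}{rM},\qquad \omega=\sqrt{\frac{1+x}{\log(e+x)}}\ \ge1 .
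\end{equation}
The factor $\omega$ is bounded exactly when $rM\gtrsim m\log d$. For square matrices of bounded rank it has order $\sqrt{\log d/\log\log d}$. We prove the following.
\begin{itemize}
\item Let the sampling be uniform, $rM\le m\log d$ and $m^{9/5+\varepsilon}\le n\le m_1m_2$, with $m$ large. There is a single instance on which every choice of $(\tau,\lambda)$ has error at least of order $\omega\min(a^2,\sigma^2)rM/n$.
\item If the sampling probabilities are comparable to uniform, an explicit choice of $(\tau,\lambda)$ has error at most of order $\omega\max(a^2,\sigma^2)rM/n$, for every $n$.
\item In the regime of the first item, the least squares and square-root estimators treated in \cite{LW} lose a power of $d$ if their sub-Gaussian assumption is weakened to finite variance.
\end{itemize}

The closest lower bounds that we know for nuclear norm methods concern different effects. Bellec \cite{Bellec} bounds the error caused by a penalty that is too small or too large for convex penalized least squares. Krahmer and St\"oger \cite{KS} prove instability under adversarial noise. We are not aware of an earlier lower bound in which \eqref{huber} loses an unbounded factor under its best tuning.

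Section \ref{sec:main} states the results, Section \ref{sec:proofs} proves them, and Section \ref{sec:conclusion} lists what remains open.

\section{Main Results}\label{sec:main}

We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the spectral, nuclear and Frobenius norms. The letters $c,C$ denote positive constants that may change between occurrences, and $u\lesssim v$ means $u\le Cv$. Throughout, $M\ge3$ and $1\le r\le m$.

\begin{assumption}\label{as:noise}
The noise satisfies $\E[\xi_i|X_i]=0$ and $\E[\xi_i^2|X_i]\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{as:design}
There are $\mu,L\ge1$ such that $1/\mu\le m_1m_2P_{jk}\le L$ for all $j,k$.
\end{assumption}

Assumption \ref{as:noise} is the noise model of \cite{YSZ} and of \cite[Section 2.1]{LW}. Our lower bounds hold in the following regime, where $\varepsilon\in(0,1/5]$ is fixed.

\begin{assumption}\label{as:regime}
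The sampling is uniform, $m$ exceeds a sufficiently large constant $m_0(\varepsilon)$, and
\[
rM\le m\log d,\qquad m^{9/5+\varepsilon}\le n\le m_1m_2 .
\]
\end{assumption}

\subsection{The Huber estimator with asymmetric noise}

\begin{theorem}\label{thm:lower}
Let Assumption \ref{as:regime} hold and let $a,\sigma>0$. There are a matrix $A_0$ with $\rank(A_0)\le r$ and $\|A_0\|_\infty\le a$, and a centered law with variance at most $\sigma^2$, with the following property. If the $\xi_i$ are i.i.d.\ from this law and independent of the $X_i$, then with probability at least $1-d^{-1/2}$,
\[
\frac{\|\AH-A_0\|_F^2}{m_1m_2}\ge c_\varepsilon\,\omega\,\frac{\min(a^2,\sigma^2)rM}{n}
\]
holds simultaneously for all $\tau\in(0,\infty]$, all $\lambda\ge0$ and all minimizers $\AH$ in \eqref{huber}. The constant $c_\varepsilon>0$ depends only on $\varepsilon$.
\end{theorem}

The factor $\omega$ is attained.

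\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:noise} and \ref{as:design} hold. There are $C_1,C_2$ depending only on $L$ such that, with
\[
\tau=\max(a,\sigma)\sqrt{\frac{n}{\omega rM}},\qquad
\lambda=C_1\max(a,\sigma)\sqrt{\frac{\omega}{nm}},
\]
every minimizer in \eqref{huber} satisfies, with probability at least $1-2/d$,
\[
\frac{\|\AH-A_0\|_F^2}{m_1m_2}\le C_2\,\omega\,\frac{\mu^2\max(a^2,\sigma^2)rM}{n}.
\]
\end{theorem}

For comparison, here is the earlier result in the case of uniform sampling.

\begin{theorem}[from Theorem 2.1 in \cite{LW}]\label{thm:LW}
Let Assumption \ref{as:noise} hold and let the sampling be uniform. Suppose that either
\begin{enumerate}
\item[(I)] each $\xi_i$ is symmetric given $X_i$, and $n\ge160m\log^4d$; or
\item[(II)] $M\ge m\log^4d$ and $n\ge160m\log^5d$.
\end{enumerate}
Then a suitable choice of $(\tau,\lambda)$ gives error at most $C\max(a^2,\sigma^2)rM/n$ with probability at least $1-3/d$.
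\end{theorem}

In the following remarks the sampling is uniform and the ratio $a/\sigma$ is fixed.
\begin{enumerate}
\item Symmetry cannot be dropped from (I). Take $m_1=m_2$, $r=1$ and $n$ as in Assumption \ref{as:regime}. The worst case error of the best tuned estimator then has exact order
\[
\frac{\sigma^2M}{n}\sqrt{\frac{\log d}{\log\log d}} .
\]
The bound of \cite{YSZ} for this case has the factor $\log d$.

\item Theorem \ref{thm:upper} replaces (II) by the single condition $rM\gtrsim m\log d$. Theorem \ref{thm:lower} shows that this condition is also necessary when $m^{9/5+\varepsilon}\le n\le m_1m_2$.

\item The lower bound holds for all $(\tau,\lambda)$ on one event. It therefore covers tuning by cross-validation, and even tuning by an oracle that knows $A_0$. As usual for worst case bounds, the noise law depends on $n$, $r$ and the dimensions.

\item When $\omega$ is large, the tuning in Theorem \ref{thm:upper} lies strictly between the orders $\sqrt{1/(nm)}$ and $\sqrt{\log d/(nm)}$ used for $\lambda$ in \cite{LW} and \cite{YSZ}. If the rank is unknown, one may compute $\omega,\tau,\lambda$ with $r=1$. The bound then holds for every rank with that value of $\omega$, which is bounded when $M\ge m\log d$.
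\end{enumerate}

\subsection{The least squares and square-root estimators}

The other two estimators in \cite{LW} are those of Klopp \cite{Klopp}:
\begin{align*}
\hat A&\in\argmin_{\|A\|_\infty\le a}\Big\{\frac1n\sum_{i=1}^n(Y_i-\la X_i,A\ra)^2+\lambda\|A\|_*\Big\},\\
\hat A_S&\in\argmin_{\|A\|_\infty\le a}\Big\{\Big(\frac1n\sum_{i=1}^n(Y_i-\la X_i,A\ra)^2\Big)^{1/2}+\lambda\|A\|_*\Big\}.
\end{align*}
Theorems 2.3 and 2.5 of \cite{LW} give both the rate $\max(a^2,\sigma^2)rM/n$ for sub-Gaussian noise. The entry constraint does not allow an extension to finite variance, even at the price of logarithms.

\begin{theorem}\label{thm:ls}
Let Assumption \ref{as:regime} hold and let $a,\sigma>0$. There are a matrix $A_0$ with $\rank(A_0)\le r$ and $\|A_0\|_\infty\le a$, and i.i.d.\ noise that is independent of the design and satisfies Assumption \ref{as:noise}, such that with probability at least $1-d^{-1/2}$,
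\[
\frac{\|\hat A-A_0\|_F^2}{m_1m_2}\ge\frac{1}{\log^Cd}\Big(\frac{n}{m^{9/5}}\Big)^{1/2}\,\frac{\min(a^2,\sigma^2)rM}{n}
\]
for all $\lambda\ge0$ and all minimizers $\hat A$. The same holds for $\hat A_S$. The constant $C$ is universal.
\end{theorem}

For $m_1=m_2$ and $n\asymp m^2$, the lost factor is at least $m^{1/10}$ up to logarithms.

\subsection{The minimax rate under finite variance}

To see that these losses belong to the estimators, one needs to know that finite variance does not change the minimax rate. We record this for completeness. It follows from the classical testing method of Le Cam and Birg\'e (see \cite{Birge}), and the estimator is not computationally efficient.

\begin{proposition}\label{prop:minimax}
Under Assumption \ref{as:noise} and uniform sampling, there is an estimator depending on $(r,a,\sigma)$ whose error is at most $C\max(a^2,\sigma^2)rM/n$ with probability at least $1-1/d$. The constant $C$ is universal.
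\end{proposition}

\section{Proofs}\label{sec:proofs}

We first describe the lower bound. Suppose that some tuning gives an error matrix $\Delta$ whose normalized squared error is at most $\theta rM/n$. The proof derives two incompatible estimates of $\|\Delta\|_*$.
\begin{itemize}
\item[(1)] \emph{The nuclear norm of the error is small.} Near a matrix of rank $R$, the nuclear norm is affine along a subspace of dimension $R(R+1)/2$. Along this subspace the penalty does not prevent the estimator from fitting noise. We put a Gaussian component in the noise and deduce that $R$, and hence $\|\Delta\|_*$, is smaller than $m$ by a power of $m$.

\item[(2)] \emph{The nuclear norm of the error is large.} Shrinkage bias bounds $\lambda$ from above, and truncation bias bounds $\tau$ from below. For such parameters, each row with unusually many outliers contains an entry of $\Delta$ of constant size. If $\theta$ is a small multiple of $\omega$, there are too many such rows for (1) to hold.
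\end{itemize}

Step (1) builds on the relation between degrees of freedom and the dimension of a face \cite{Stein,TT}. Bellec and Zhang \cite{BZ} control the variance of the degrees of freedom. We need an exponential bound, which we get from the Gaussian change of variables formula. The shrinkage effect in Step (2) is what \cite{Bellec} calls the large signal bias. The influence of high degree vertices on the norm of a sparse random matrix is well known \cite{KrS,BBK}.

After transposing if necessary, let $m_1=m$ and $m_2=M$. Put
\[
D=\frac nm,\qquad p=\frac{n}{mM},\qquad \rho=\frac{rM}{m},\qquad \Lambda=n\lambda,
\]
so that $x=(\log d)/\rho$. Let $\X B=(\la X_i,B\ra)_{i\le n}$ and $\X^*z=\sum_iz_iX_i$. The function $\phi_\tau$ acts on vectors coordinatewise, $J$ is a matrix of ones, and $\epsilon_1,\dots,\epsilon_n$ are independent random signs that are independent of the data.

We use symmetrization and contraction \cite[Lemma 6.3 and Theorem 4.12]{LT}, and the following two standard inequalities.
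\begin{itemize}
\item \emph{Matrix Bernstein} \cite[Theorem 1.6]{Tropp}. Let the sampling be uniform and the pairs $(X_i,z_i)$ independent, with $|z_i|\le b$ and $\E[z_i^2|X_i]\le s^2$. With probability at least $1-de^{-y}$,
\[
\|\X^*z-\E\X^*z\|\lesssim s\sqrt{Dy}+by .
\]
\item \emph{Talagrand's inequality} \cite{KR}. Let $T=\sup_f|\sum_i(f(V_i)-\E f(V_i))|$, where the $V_i$ are independent and $f$ ranges over a separable class with $|f|\le b$ and $\sum_i\var f(V_i)\le v$. With probability at least $1-e^{-y}$,
\[
T\lesssim\E T+\sqrt{vy}+by .
\]
\end{itemize}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:example}

In Sections \ref{sec:example}--\ref{sec:dof}, Assumption \ref{as:regime} is in force and all inequalities are claimed for $m\ge m_0(\varepsilon)$. In particular, $\log d\le2\log m$. We write $u\lessapprox v$ if $u\le v\log^Cd$ for a universal $C$. By rescaling, we may assume that $\min(a,\sigma)=13$. Put
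\[
\zeta=n/m^{9/5},\qquad\text{so that}\qquad m^\varepsilon\le\zeta\le m^{1/5}\log d .
\]

\paragraph{The matrix.}
Let $r'$ be the largest power of two not exceeding $r$. Let $H_{r'}$ be the Sylvester--Hadamard matrix of order $r'$; its entries sum to $r'$ and its spectral norm is $\sqrt{r'}$. The zero-one matrix $(J+H_{r'})/2$ has at least $r'^2/2$ ones. Pairing it with $H_{r'}/\sqrt{r'}$ shows that its nuclear norm is at least $r'^{3/2}/2$.

Replace each of its entries by a constant block of size $\lfloor m/r'\rfloor\times\lfloor M/r'\rfloor$, and pad with zeros to obtain $A_0$. Since $r/2<r'\le r\le\log d$,
\begin{equation}\label{signal}
A_0\in\{0,1\}^{m\times M},\quad \rank(A_0)\le r,\quad \la J,A_0\ra\ge\frac{mM}{3},\quad \|A_0\|_*\ge\frac{\sqrt{rmM}}{3}.
\end{equation}

\paragraph{The noise.}
Take parameters $\theta$ and $t$ such that
\begin{equation}\label{par}
\frac1{\log d}\le\theta\le\sqrt\zeta,\qquad t\le\sqrt{\theta D}\,\log d,\qquad \nu:=\frac{D}{t^2}\le\log d .
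\end{equation}
The last condition implies $t\ge m^{1/3}$. Let $\xi_i=g_i+w_i$, where $g_i$ is standard normal and $w_i$ is independent of $g_i$, with
\[
\Pb(w_i=-4)=0.9,\qquad \Pb(w_i=b)=0.1-t^{-2},\qquad \Pb(w_i=t)=t^{-2},\qquad b=\frac{3.6-1/t}{0.1-t^{-2}} .
\]
Then $\E\xi_i=0$. As $t\to\infty$, we have $b\to36$ and $\E\xi_i^2\to146<13^2$. Thus Assumption \ref{as:noise} holds. Also,
\begin{equation}\label{mass}
\Pb(\xi_i\le-2)\ge0.8,\qquad \Pb(|\xi_i|\le1/2)\ge c .
\end{equation}

The truncation bias $\beta_\tau=-\E\phi_\tau(\xi_i)$ satisfies
\begin{equation}\label{bias}
\beta_\tau\ge0\ \text{ for all }\tau,\qquad \beta_\tau\ge\frac1{10t}\ \text{ for }1\le\tau\le\frac t{10}.
\end{equation}
To see this, let $\psi(y)=\E\phi_\tau(g_1+y)=\int_0^y\Pb(|g_1+u|<\tau)\,du$. This function is odd, and concave on $[0,\infty)$. Because $\E w_i=0$,
\[
\beta_\tau=(0.1-t^{-2})\,b\Big(\frac{\psi(4)}4-\frac{\psi(b)}b\Big)+\frac1t\Big(\frac{\psi(4)}4-\frac{\psi(t)}t\Big).
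\]
Both brackets are nonnegative by concavity. If $1\le\tau\le t/10$, then $\psi(4)\ge\E\phi_1(g_1+4)\ge0.8$ and $\psi(t)\le\tau\le t/10$. This proves \eqref{bias}.

\paragraph{Two lemmas.}
Call observation $i$ an \emph{outlier} if $w_i=t$, and call a cell of the matrix \emph{marked} if an outlier falls in it. The mean number of outliers in a row is $\nu$. Let $Z_\kappa$ be the number of rows with at least $\kappa$ marked cells. Put
\[
\delta=\sqrt{\theta rM/n},\qquad \Gamma=mM\delta^2 .
\]

\begin{lemma}\label{lem:main}
Let \eqref{par} hold and let $\kappa>240^2\theta\nu$ be an integer. There is a universal constant $C_0$ such that the following holds with probability at least $1-C/d$. Suppose that for some $\tau\in(0,\infty]$ and $\lambda\ge0$, a minimizer in \eqref{huber} satisfies $\|\AH-A_0\|_F^2\le\Gamma/4$. Suppose also that $\tau=\infty$ or $120t\delta<1$. Then
\[
Z_\kappa\le m\zeta^{-1/2}\log^{C_0}d .
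\]
\end{lemma}

\begin{lemma}\label{lem:count}
Let \eqref{par} hold, let $\kappa$ be an integer with $1\le\kappa\le\log^2d$, and put $\pi_\kappa=\frac12(\nu/\kappa)^\kappa e^{-2\nu}$. Then
\[
\Pb\Big(Z_\kappa<\frac{m\pi_\kappa}2\Big)\le\frac{4\nu}{m\pi_\kappa^2}.
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
Since $x\ge1$ and $\log(e\omega)\le\frac32\log(e+x)$, we have
\begin{equation}\label{omegaineq}
\rho\,\omega^2\log(e\omega)\le3\rho x=3\log d .
\end{equation}
Let $c_1\le240^{-2}$ be a small universal multiple of $\varepsilon$, and set
\[
\theta=c_1\omega,\qquad t=\frac1{121\delta},\qquad \kappa=\lfloor240^2\theta\nu\rfloor+1 .
\]
Then $\nu=121^2c_1\rho\omega$, which lies in $[c_1,\log d]$ by \eqref{omegaineq}. Hence $t=\sqrt{D/\nu}\le\sqrt{\theta D}/c_1$, and \eqref{par} holds. Moreover,
\[
\kappa\le Cc_1^2\rho\omega^2+1\le\log^2d,\qquad \frac\kappa\nu\le240^2\theta+\frac1\nu\le\frac{2\omega}{c_1}.
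\]
Since $c_1\log(2\omega/c_1)\le\log(e\omega)$, inequality \eqref{omegaineq} gives
\[
\log\frac1{\pi_\kappa}=\log2+2\nu+\kappa\log\frac\kappa\nu
\le Cc_1\log d+\log\frac{4\omega}{c_1}\le\frac\varepsilon4\log m ,
\]
where the last step determines $c_1$. By Lemma \ref{lem:count}, $Z_\kappa\ge m^{1-\varepsilon/4}/2$ except with probability at most $4m^{-9/10}\log d$.

As $\zeta\ge m^\varepsilon$, this contradicts the conclusion of Lemma \ref{lem:main}. Since $120t\delta<1$, it follows that with probability at least $1-d^{-1/2}$, every minimizer for every $(\tau,\lambda)$ has error greater than
\[
\frac{\delta^2}4=\frac{c_1}{4\cdot13^2}\,\omega\,\frac{\min(a^2,\sigma^2)rM}{n}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:count}}]
The number of outliers in a given row is binomial with parameters $n$ and $\nu/n$. It equals $\kappa$ with probability at least
\[
(n/\kappa)^\kappa(\nu/n)^\kappa(1-\nu/n)^n\ge(\nu/\kappa)^\kappa e^{-2\nu}.
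\]
Given this event, the outliers lie in distinct columns with probability at least $1-\kappa^2/M\ge1/2$. Thus $\E Z_\kappa\ge m\pi_\kappa$.

Resampling one observation changes $Z_\kappa$ by at most one, and only if the old or the new observation is an outlier. The Efron--Stein inequality gives $\var Z_\kappa\le n/t^2=m\nu$. Now apply Chebyshev's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ls}}

Every $\hat A$ solves \eqref{huber} with $\tau=\infty$ and half the penalty. Every $\hat A_S$ also solves \eqref{huber} with $\tau=\infty$ and some penalty. If its residual vector is nonzero, this follows by comparing first order conditions. Otherwise it solves \eqref{huber} with zero penalty. So it suffices to treat $\tau=\infty$.

Use the same construction with
\[
\theta=\frac{\sqrt\zeta}{\log^{C_0+1}d},\qquad t=241\sqrt{\theta D},\qquad \kappa=1 .
\]
Then $\nu=241^{-2}/\theta\le1$, condition \eqref{par} holds, and $\kappa>240^2\theta\nu$. By Lemma \ref{lem:count}, except with probability $C\theta/m\le m^{-4/5}$,
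\[
Z_1\ge cm/\theta=c\,m\zeta^{-1/2}\log^{C_0+1}d .
\]
This contradicts the conclusion of Lemma \ref{lem:main}. Hence, with probability at least $1-d^{-1/2}$, all minimizers have error greater than $\theta rM/(4n)$. \qed

\subsection{Proof of Lemma \ref{lem:main}}

We record the sizes of the parameters. By Assumption \ref{as:regime} and \eqref{par},
\begin{equation}\label{sizes}
D=\zeta m^{4/5},\quad \zeta m^{-1/5}\lessapprox p\le1,\quad \frac m{\log d}\le\Gamma\lessapprox m^{6/5}\zeta^{-1/2},\quad t\lessapprox m^{11/20},\quad n\delta=m\sqrt{\rho\theta D}.
\end{equation}
In particular, $\delta\to0$ as $m\to\infty$.

\paragraph{An auxiliary estimator.}
The minimizer in \eqref{huber} need not be unique. We therefore work with the unique minimizer $\At=\At_{\tau,\Lambda}$, over $\|A\|_\infty\le a$, of
\begin{equation}\label{ridge}
\sum_{i=1}^nl_\tau(Y_i-\la X_i,A\ra)+\Lambda\|A\|_*+\frac p2\|A-A_0\|_F^2 .
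\end{equation}
Write $\Delta=\At-A_0$, and let $\eta=\xi-\X\Delta$ be the residual vector. Adding the inequalities that express the optimality of $\At$ and of $\AH$ gives
\begin{equation}\label{closer}
\|\Delta\|_F\le\|\AH-A_0\|_F
\end{equation}
for every minimizer $\AH$ with the same parameters.

The first order condition for \eqref{ridge} is
\begin{equation}\label{kkt}
W:=\X^*\phi_\tau(\eta)-p\Delta=\Lambda G+N,
\end{equation}
where $\|G\|\le1$, $\la G,\At\ra=\|\At\|_*$, and $N$ belongs to the normal cone of the constraint set at $\At$. Call a cell \emph{active} if $|\At_{jk}|=a$. Then $N$ vanishes outside the active cells, and $\la N,\At\ra\ge0$. Consequently,
\begin{equation}\label{radial}
\Lambda\|\At\|_*\le\la W,\At\ra .
\end{equation}

Let $R=\rank(\At)$ and let $\At=U\Sigma V^T$ be a singular value decomposition with $\Sigma\in\R^{R\times R}$. Define the linear spaces
\[
\F_0=\{UBV^T:B=B^T\in\R^{R\times R}\},\qquad \F=\{B\in\F_0:B\text{ vanishes on the active cells}\}.
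\]
Let $\Pi_0$ and $\Pi$ be the orthogonal projections onto them, and put
\[
q=\sum_{i:\,|\eta_i|<\tau}\|\Pi X_i\|_F^2 .
\]
The next lemma is proved in Section \ref{sec:dof}.

\begin{lemma}\label{lem:dof}
Fix $\tau\in(0,\infty)$, $\Lambda\ge0$, the vector $w$, and a design in which no cell is sampled more than $\log d$ times. For $y>0$, with probability at least $1-e^{-y}$ over $g$,
\[
q\le2(1+\log d)\Big(\la g,\X\Delta\ra+\frac12\|\X\Delta\|_2^2+y\Big).
\]
\end{lemma}

\paragraph{The good event.}
Let $\mathcal G$ be the set of pairs $(\tau,\Lambda)\in[1,d]\times[0,d^3]$ whose coordinates are multiples of $d^{-3}$. It has at most $d^{11}$ elements. Let $\chi_i=\ind\{|\xi_i|\le1/2\}$, and let $\Xi_\tau=\X^*\phi_\tau(\xi)+p\beta_\tau J$ be the centered score. With probability at least $1-C/d$, all of the following hold.
\begin{enumerate}
\item[(E1)] We have $\max_i|g_i|\le\log d$. No cell is sampled more than $\log d$ times, so $\|\X B\|_2^2\le\|B\|_F^2\log d$ for all $B$. No column has more than $\log^2d$ marked cells.
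\item[(E2)] Among the $i$ with $\la X_i,A_0\ra=1$, those with $\xi_i\le-2$ outnumber the others by at least $n/6$.
\item[(E3)] We have $\|\X^*g\|\lessapprox\sqrt D$ and $\|\X^*\chi-\E\X^*\chi\|\lessapprox\sqrt D$.
\item[(E4)] For each $\tau$ occurring in $\mathcal G$, we have $\|\Xi_\tau\|\lessapprox\sqrt{\theta D}$ and $|\la\Xi_\tau,A_0\ra|\lessapprox\sqrt n$.
\item[(E5)] For all $B$, we have $\|\X B\|_1-p\sum_{j,k}|B_{jk}|\lessapprox\sqrt D\,\|B\|_*$.
\item[(E6)] The inequality of Lemma \ref{lem:dof} holds with $y=12\log d$ at every point of $\mathcal G$.
\end{enumerate}

Indeed, (E1) follows from Gaussian and binomial tail bounds, since a cell is sampled $p\le1$ times on average and a column contains at most $\nu\le\log d$ outliers on average. The difference in (E2) has mean at least $n/5$ by \eqref{signal} and \eqref{mass}, so Hoeffding's inequality applies.

For (E3) and (E4), replace $g_i$ by $\phi_{\log d}(g_i)$. This changes nothing on (E1), and it changes each scalar mean by at most $d^{-2}$. The variables $\phi_\tau(\xi_i)$ are then bounded by $t+\log d\lessapprox\sqrt{\theta D}$ and have bounded variance. Apply the matrix and scalar Bernstein inequalities, with a union bound over the grid.

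For (E5), symmetrization and contraction give
\[
\E\sup_{\|B\|_*\le1}\Big|\|\X B\|_1-p\sum_{j,k}|B_{jk}|\Big|\le4\,\E\|\X^*\epsilon\|\lessapprox\sqrt D .
\]
Talagrand's inequality then applies with uniform bound $1$ and total variance at most $p\le1$. Finally, (E6) is a union bound over $\mathcal G$.

The rest of the argument is deterministic. Suppose that (E1)--(E6) hold and that $\|\AH-A_0\|_F^2\le\Gamma/4$.

\paragraph{Step 1: we have $\tau>1$.}
Suppose that $\tau\le1$, and put $f=\X(\AH-A_0)$. The first order condition for \eqref{huber} gives
\[
0\le\la\phi_\tau(\xi-f),\X A_0+f\ra,
\]
exactly as in \eqref{radial}. If $\xi_i\le-2$ and $|f_i|\le1$, then $\phi_\tau(\xi_i-f_i)=-\tau$. At most $\|f\|_2^2$ indices have $|f_i|>1$. By (E2), the inner product is therefore at most
\[
\tau\big(-n/6+2\|f\|_2^2+\sqrt n\,\|f\|_2\big).
\]
This is negative, because $\|f\|_2^2\le\Gamma\log d\lessapprox m^{6/5}$. Hence $\tau>1$.

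\paragraph{Step 2: reduction to the grid.}
By \eqref{closer}, $\|\Delta\|_F\le\sqrt\Gamma/2$. Thus $\|\eta\|_\infty\le t+\log d+\sqrt\Gamma<d$. If $\tau>d$, then \eqref{kkt} also holds with $d$ in place of $\tau$, so we replace $\tau$ by $d$ without changing $\At$. Since $\|A_0\|_F^2\ge mM/3>\Gamma$, we have $\At\ne0$. Then \eqref{radial} yields
\[
\Lambda\le\|W\|\le nd+\sqrt\Gamma\le d^3 .
\]

Now move $(\tau,\Lambda)$ to a nearest point of $\mathcal G$. The function $l_\tau-l_{\tau'}$ is $|\tau-\tau'|$-Lipschitz. The objective \eqref{ridge} therefore changes by a function that is $(n+\sqrt m)d^{-3}$-Lipschitz in Frobenius norm. By $p$-strong convexity, its minimizer moves by at most $(n+\sqrt m)d^{-3}/p\le1$. From here on, we may assume that
\[
(\tau,\Lambda)\in\mathcal G,\qquad \|\Delta\|_F^2\le\Gamma,
\]
and that $\tau=d$ if the original parameter was infinite.

\paragraph{Step 3: the nuclear norm of $\Delta$ is small.}
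Let $u_j$ and $v_k$ be the rows of $U$ and $V$, viewed as vectors in $\R^R$. Then
\[
\|\Pi_0(e_je_k^T)\|_F^2=\tfrac14\|u_jv_k^T+v_ku_j^T\|_F^2\ge\tfrac12\|u_j\|_2^2\|v_k\|_2^2 .
\]
The vectors $\alpha=(\|u_j\|_2^2)_j$ and $\alpha'=(\|v_k\|_2^2)_k$ have entries in $[0,1]$ summing to $R$. Their Euclidean norms are thus at most $\sqrt R$. By \eqref{mass} and (E3),
\[
\sum_i\chi_i\|\Pi_0X_i\|_F^2\ge\tfrac12\alpha^T(\X^*\chi)\alpha'\ge cpR^2-R\sqrt D\log^Cd .
\]

We pass from this sum to $q$ by making two corrections. First, if $\chi_i=1$ and $|(\X\Delta)_i|<1/2$, then $|\eta_i|<1\le\tau$. At most $4\Gamma\log d$ indices have $|(\X\Delta)_i|\ge1/2$, and each contributes at most one to the sum. Second, an active cell has $|\Delta_{jk}|\ge a-1\ge1$, so there are at most $\Gamma$ active cells. The projection $\Pi_0-\Pi$ therefore has rank at most $\Gamma$, and (E1) gives $\sum_i\|(\Pi_0-\Pi)X_i\|_F^2\le\Gamma\log d$. Hence
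\[
q\ge cpR^2-R\sqrt D\log^Cd-5\Gamma\log d .
\]

On the other hand, (E1), (E3) and (E6) give $q\lessapprox\sqrt D\,\|\Delta\|_*+\Gamma$. Put $R_1=R+1$. Then $\|\Delta\|_*^2\le(R+r)\Gamma\lessapprox R_1\Gamma$ and $R_1\le m+1\lessapprox\Gamma$. Combining these bounds, we obtain
\[
pR_1^2\lessapprox\sqrt{DR_1\Gamma}+\Gamma .
\]
By \eqref{sizes},
\[
R_1\lessapprox\Big(\frac{D\Gamma}{p^2}\Big)^{1/3}+\Big(\frac\Gamma p\Big)^{1/2}\lessapprox m^{4/5}\zeta^{-1/2}+m^{7/10}\zeta^{-3/4}\lessapprox m^{4/5}\zeta^{-1/2}.
\]
Therefore
\begin{equation}\label{nucsmall}
\|\Delta\|_*\lessapprox\sqrt{R_1\Gamma}\lessapprox m\zeta^{-1/2}.
\end{equation}

\paragraph{Step 4: $\Lambda$ is small and $\tau$ is large.}
Since $\phi_\tau$ is nondecreasing and $1$-Lipschitz, and $A_0$ has entries in $\{0,1\}$,
\[
\la\phi_\tau(\eta),\X\Delta\ra\le\la\phi_\tau(\xi),\X\Delta\ra,\qquad
\la\phi_\tau(\eta),\X A_0\ra\le\la\phi_\tau(\xi),\X A_0\ra+\|\X\Delta\|_1 .
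\]
By Cauchy--Schwarz, $p\sum_{j,k}|\Delta_{jk}|\le p\sqrt{mM\Gamma}=n\delta$. In particular, $-p\la\Delta,\At\ra\le n\delta$. Inserting these bounds in \eqref{radial}, and then using (E4) and (E5), gives
\begin{align*}
\Lambda\|\At\|_*+p\beta_\tau\la J,\At\ra
&\le\la\Xi_\tau,A_0\ra+\la\Xi_\tau,\Delta\ra+\|\X\Delta\|_1+n\delta\\
&\le2n\delta+\big(\sqrt n+\sqrt{\theta D}\,\|\Delta\|_*\big)\log^Cd\ \le\ 3n\delta .
\end{align*}
The last step uses \eqref{nucsmall}, $n\delta\ge m\sqrt{\theta D}$ and $\zeta\ge m^\varepsilon$.

By \eqref{signal} and \eqref{nucsmall}, we have $\|\At\|_*\ge\sqrt{rmM}/4=m\sqrt\rho/4$. Also, $p\la J,\At\ra\ge n/3-n\delta\ge n/4$. Since $\beta_\tau\ge0$, we conclude that
\begin{equation}\label{tuning}
\Lambda\le12\sqrt{\theta D},\qquad \beta_\tau\le12\delta .
\end{equation}
If $120t\delta<1$, then $\beta_\tau<1/(10t)$, and \eqref{bias} forces $\tau>t/10$. If the original parameter was infinite, then $\tau=d>t/10$ as well.

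\paragraph{Step 5: rows with many outliers.}
We claim that each row with at least $\kappa$ marked cells has a marked cell with $|\Delta_{jk}|\ge1$. Suppose that this fails in row $j$, and let $(j,k)$ be marked. The cell is not active, so \eqref{kkt} gives $\Lambda G_{jk}=W_{jk}$.

An outlier in this cell has $\eta_i\ge t-\log d-1$, and hence $\phi_\tau(\eta_i)\ge t/10$. Every other observation in the cell has $\phi_\tau(\eta_i)\ge-(5+\log d)$. Thus
\[
\Lambda G_{jk}\ge t/10-(5+\log d)\log d-1\ge t/20 .
\]
Each row of $G$ has Euclidean norm at most one. Since $\kappa t^2>240^2\theta D$, it follows that
\[
\Lambda\ge t\sqrt\kappa/20>12\sqrt{\theta D}.
\]
This contradicts \eqref{tuning} and proves the claim.

Choose one such cell in each of the $Z_\kappa$ rows. By (E1), at least $Z_\kappa/\log^2d$ of the chosen cells lie in distinct columns. The matrix that carries the signs of $\Delta$ on those cells, and is zero elsewhere, has spectral norm at most one. Pairing it with $\Delta$ gives $\|\Delta\|_*\ge Z_\kappa/\log^2d$. Together with \eqref{nucsmall}, this proves the lemma. \qed

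\subsection{An exponential inequality for the degrees of freedom}\label{sec:dof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:dof}}]
Regard $\Delta$, $\eta$, $W$ and $f=\X\Delta$ as functions of $g\in\R^n$. They are Lipschitz, because \eqref{ridge} is strongly convex and the gradient of its smooth part is Lipschitz in $g$. Let $\Omega$ be the convex function equal to $\Lambda\|A\|_*$ when $\|A\|_\infty\le a$, and to $+\infty$ otherwise. Condition \eqref{kkt} says that $W\in\partial\Omega(\At)$.

\emph{The map $g\mapsto g+f(g)$ is injective.}
Use primes for quantities evaluated at a second point $g'$. Monotonicity of $\partial\Omega$ gives
\[
p\|\Delta-\Delta'\|_F^2\le\la\phi_\tau(\eta)-\phi_\tau(\eta'),f-f'\ra .
\]
If $g+f=g'+f'$, then $\eta-\eta'=-2(f-f')$. The right side is then nonpositive, since $\phi_\tau$ is nondecreasing. So $\Delta=\Delta'$, and hence $f=f'$ and $g=g'$.

\emph{A lower bound on the Jacobian.}
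By Rademacher's theorem, both $\Delta$ and $\phi_\tau(\eta)$ are differentiable at almost every $g$. Fix such a point. Let $K$ be the derivative of $\Delta$, and let $S$ be the diagonal matrix with entries $\ind\{|\eta_i|<\tau\}$. The derivative of $\phi_\tau(\eta)$ is $S(I-\X K)$. This formula is also valid when $|\eta_i|=\tau$, because differentiability of $\phi_\tau(\eta_i)$ then forces $\nabla\eta_i=0$. The derivative of $W$ in a direction $v$ is therefore
\[
\dot W=\X^*Sv-HKv,\qquad H=pI+\X^*S\X .
\]
Here $0\prec H\preceq h I$, where $h=1+\log d$.

Let $B\in\F$. For small $u>0$, the matrix $\At+uB$ is feasible and agrees with $\At$ on the active cells. It also has the form $U\Sigma'V^T$ with $\Sigma'$ symmetric and positive definite. So $G$ remains a subgradient of the nuclear norm there, and $N$ remains in the normal cone. That is, $W(g)\in\partial\Omega(\At+uB)$. Monotonicity gives
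\[
\la W(g+uv)-W(g),\,\Delta(g+uv)-\Delta(g)-uB\ra\ge0 .
\]
Divide by $u^2$ and let $u\to0$. We get $\la\dot W,Kv-B\ra\ge0$ for all $B$ in the linear space $\F$. Hence $\Pi\dot W=0$ and $\la\dot W,Kv\ra\ge0$, which imply
\begin{equation}\label{jac}
v^TS\X Kv\ge\la HKv,Kv\ra\ge h^{-1}\|HKv\|_F^2\ge h^{-1}\|\Pi\X^*Sv\|_F^2 .
\end{equation}

The first inequality shows that $Sv=0$ implies $Kv=0$. Thus $K=KS$, and $\det(I+\X K)=\det(I+S\X K)$. By \eqref{jac}, the symmetric part of $S\X K$ dominates
\[
Q=h^{-1}S\X\Pi\X^*S,\qquad\text{which satisfies}\qquad 0\preceq Q\preceq I,\quad \tr Q=q/h .
\]
Adding a real skew-symmetric matrix to a positive definite matrix cannot decrease its determinant. Since $1+u\ge2^u$ on $[0,1]$, we obtain
\[
\det(I+\X K)\ge\det(I+Q)\ge2^{q/h}.
\]

\emph{Change of variables.}
Let $\varphi$ be the standard Gaussian density on $\R^n$. The area formula for an injective Lipschitz map gives
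\[
1\ge\int\varphi(g+f(g))\,|\det(I+\X K)|\,dg\ge\E\exp\Big(\frac{q\log2}{h}-\la g,f\ra-\frac12\|f\|_2^2\Big).
\]
The lemma follows from Markov's inequality and $\log2\ge1/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

We follow the scheme of \cite{Klopp,YSZ,LW}, with two changes. The truncation bias is measured in Frobenius norm, and the centered score is controlled by the next lemma. In this subsection and the next, constants may depend on $L$. Put $h=2\lceil\frac12\log M\rceil$, so that $\frac12\log d\le h\le2\log M$.

\begin{lemma}\label{lem:spectral}
Let Assumption \ref{as:design} hold, and let $s>0$ and $0<v\le\log d$. Let the pairs $(X_i,z_i)$ be independent of each other and of the signs $\epsilon_i$, with $\E[z_i^2|X_i]\le s^2$ and $|z_i|\le s\sqrt{D/v}$. Then, with $y=(\log d)/v$,
\[
\Big(\E\Big\|\sum_{i=1}^n\epsilon_iz_iX_i\Big\|^h\Big)^{1/h}\lesssim s\sqrt{\frac{Dy}{\log(1+y)}} .
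\]
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
Let $s=\max(a,\sigma)$, so that $\tau=s\sqrt{D/(\rho\omega)}$ and $\Lambda=C_1s\sqrt{\omega D}$. If $\tau<4s$, then $\omega rM/n>1/16$ and the trivial error bound $4a^2$ suffices. Assume that $\tau\ge4s$, and now put $\chi_i=\ind\{|\xi_i|\le\tau/2\}$. By Chebyshev's inequality, $\E[\chi_i|X_i]\ge3/4$.

\emph{The score.}
Take $v=\min(\rho\omega,\log d)$ in Lemma \ref{lem:spectral}, so that $y=\max(1,x/\omega)$. Then $y/\log(1+y)\lesssim\omega$. This is clear for bounded $x$, and for large $x$ it follows from $y\asymp\sqrt{x\log x}$. Apply the lemma to $z_i=\phi_\tau(\xi_i)$, and let $B=\E\X^*\phi_\tau(\xi)$. For $C_1$ large, symmetrization and Markov's inequality show that
\begin{equation}\label{score}
\|\X^*\phi_\tau(\xi)-B\|\le\Lambda/2
\end{equation}
with probability at least $1-1/d$. Applying the lemma to $z_i=s\chi_i$ gives
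\begin{equation}\label{rad}
\E\Big\|\sum_i\epsilon_i\chi_iX_i\Big\|\lesssim\sqrt{\omega D}.
\end{equation}
Since $|\E[\phi_\tau(\xi_i)|X_i]|\le\sigma^2/\tau$, for $C_1\ge L$ we also have
\begin{equation}\label{Bfrob}
\|B\|_F\le\frac{nL\sigma^2}{\tau\sqrt{mM}}\le Ls\sqrt{r\omega D}\le\sqrt r\,\Lambda .
\end{equation}

\emph{The basic inequality.}
Let $\Delta=\AH-A_0$. Because $\|\Delta\|_\infty\le2a\le\tau/2$, convexity of $l_\tau$ gives
\[
\sum_i\big[l_\tau(\xi_i-(\X\Delta)_i)-l_\tau(\xi_i)\big]\ge-\la\X^*\phi_\tau(\xi),\Delta\ra+\frac12\sum_i\chi_i(\X\Delta)_i^2 .
\]
Write $\Delta=\Delta_1+\Delta_2$, where $\Delta_2$ is obtained by projecting $\Delta$ on both sides onto the orthogonal complements of the singular subspaces of $A_0$. Then $\rank(\Delta_1)\le2r$, $\|\Delta_1\|_F\le\|\Delta\|_F$ and $\|A_0+\Delta_2\|_*=\|A_0\|_*+\|\Delta_2\|_*$. Hence
\[
\|A_0\|_*-\|\AH\|_*\le\|\Delta_1\|_*-\|\Delta_2\|_*\le2\sqrt{2r}\,\|\Delta\|_F-\|\Delta\|_* .
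\]
Compare the objective at $\AH$ and at $A_0$, and use \eqref{score} and \eqref{Bfrob}. This yields
\begin{equation}\label{basic}
\sum_i\chi_i(\X\Delta)_i^2+\Lambda\|\Delta\|_*\le8\sqrt r\,\Lambda\|\Delta\|_F .
\end{equation}
In particular, $\Delta$ belongs to $\mathcal C=\{A:\|A\|_\infty\le2a,\ \|A\|_*\le8\sqrt r\|A\|_F\}$.

\emph{Restricted strong convexity.}
Let $\gamma=C_3\mu s\sqrt{\omega rM/n}$, and define
\[
T=\sup_{A\in\mathcal C,\ \|A\|_F^2=mM\gamma^2}\Big|\sum_i\big(\chi_i(\X A)_i^2-\E[\chi_i(\X A)_i^2]\big)\Big| ,
\]
with $T=0$ if the index set is empty. Symmetrization, contraction and \eqref{rad} give $\E T\lesssim a\gamma\sqrt{n\omega rM}$. The summands are bounded by $4a^2$, and their variances sum to at most $4a^2Ln\gamma^2$. Since $\log d\le\omega rM$, Talagrand's inequality shows that with probability at least $1-1/d$,
\[
T\le C\big(a\gamma\sqrt{n\omega rM}+a^2\omega rM\big)\le\frac{n\gamma^2}{4\mu},
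\]
provided that $C_3$ is large. On the index set, $\sum_i\E[\chi_i(\X A)_i^2]\ge3n\gamma^2/(4\mu)$. The set $\mathcal C$ is closed under multiplication by scalars in $[0,1]$. Therefore
\[
\sum_i\chi_i(\X A)_i^2\ge\frac{n\|A\|_F^2}{2\mu mM}\qquad\text{for all }A\in\mathcal C\text{ with }\|A\|_F^2\ge mM\gamma^2 .
\]
Combining this with \eqref{basic}, we conclude that
\[
\frac{\|\Delta\|_F}{\sqrt{mM}}\le\max\Big(\gamma,\ \frac{16\mu\Lambda\sqrt{rmM}}{n}\Big)\lesssim\mu s\sqrt{\frac{\omega rM}{n}} .\qedhere
\]
\end{proof}

The estimates \eqref{score}--\eqref{Bfrob} do not involve $A_0$, and they remain true if $\omega,\tau,\lambda$ are computed with $r=1$. The rest of the proof is unchanged in that case. This justifies the remark on unknown rank.

\subsection{A sharp bound for the spectral norm}

We compare with a matrix that has i.i.d.\ entries, and then use the following result.

\begin{theorem}[Theorem 1.1 in \cite{Seginer}]\label{thm:seginer}
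Let $S$ be an $m\times M$ matrix with i.i.d.\ centered entries, where $m\le M$. There is a universal constant $C$ such that, for $1\le h\le2\log M$,
\[
\E\|S\|^h\le C^h\Big(\E\max_j\|S_{j\cdot}\|_2^h+\E\max_k\|S_{\cdot k}\|_2^h\Big).
\]
\end{theorem}

A bound of the same shape as Lemma \ref{lem:spectral}, for matrices with independent bounded entries, appears in \cite{BBK}.

\begin{proof}[\textbf{Proof of Lemma \ref{lem:spectral}}]
Put $Q=\sum_i\epsilon_iz_iX_i$, $b=s\sqrt{D/v}$ and $\vartheta=Lv/M$. Let $N_{jk}$ be independent Poisson variables with mean $\vartheta$, and let $S_{jk}$ be a sum of $N_{jk}$ independent random signs. For a matrix $u=(u_{jk})$,
\[
\E e^{\la u,Q\ra}=\prod_{i=1}^n\Big(1+\sum_{j,k}P_{jk}\,\E\big[\cosh(u_{jk}z_i)-1\,\big|\,X_i=e_je_k^T\big]\Big).
\]
This power series in $u$ has nonnegative coefficients. For $l\ge1$, we have $\E[z_i^{2l}|X_i]\le(s^2/b^2)b^{2l}$, and $nP_{jk}s^2/b^2\le\vartheta$. The series is therefore dominated coefficientwise by
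\[
\prod_{j,k}\exp\big(\vartheta(\cosh(bu_{jk})-1)\big)=\E e^{\la u,bS\ra}.
\]
So every joint moment of the entries of $Q$ is at most the corresponding moment for $bS$. As $h$ is even, Theorem \ref{thm:seginer} and $|S_{jk}|\le N_{jk}$ give
\begin{equation}\label{compare}
\E\|Q\|^h\le\E\tr(QQ^T)^{h/2}\le b^h\,\E\tr(SS^T)^{h/2}\le mb^h\,\E\|S\|^h\le md\,(Cb)^h\,\E\Big(\sum_{k=1}^MN_{1k}^2\Big)^{h/2}.
\end{equation}

If $N$ is Poisson with mean $\alpha$, then $N^h\le(h/(eu))^he^{uN}$ for every $u>0$. The choice $u=\log(1+h/\alpha)$ makes $\E e^{uN}=e^h$, so
\[
\E N^h\le\Big(\frac{h}{\log(1+h/\alpha)}\Big)^h .
\]
We apply this with $\alpha=\vartheta$ and with $\alpha=M\vartheta$. Since $h/\vartheta\ge M/(2L)$ and $h/(M\vartheta)\ge y/(2L)$, concavity of the logarithm yields
\[
\E\max_kN_{1k}^h\le M(4L)^h,\qquad \E\Big(\sum_kN_{1k}\Big)^h\le\Big(\frac{4L\log d}{\log(1+y)}\Big)^h .
\]
Now use $\sum_kN_{1k}^2\le(\max_kN_{1k})\sum_kN_{1k}$ and Cauchy--Schwarz in \eqref{compare}. Because $md\sqrt M\le C^h$ and $b^2\log d=s^2Dy$, the lemma follows.
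\end{proof}

\subsection{Proof of Proposition \ref{prop:minimax}}

Let $s=\max(a,\sigma)$ and $\delta^2=C_4s^2rM/n$. Measure distances by $\|A-B\|_F/\sqrt{mM}$. Let $\mathcal N$ be a maximal $\delta$-separated subset of the parameter set, and let $A_*\in\mathcal N$ be within distance $\delta$ of $A_0$. For $A,B\in\mathcal N$, put
\[
T_i=\Big(Y_i-\Big\la X_i,\frac{A+B}2\Big\ra\Big)\la X_i,A-B\ra .
\]
Say that $A$ \emph{beats} $B$ if $\sum_i\phi_{40s^2}(T_i)>0$. Two points cannot beat each other. The estimator is any point of $\mathcal N$ that beats all points at distance at least $4\delta$ from it, and is zero if there is no such point.

Let $A=A_*$, and let $B$ be at distance $\gamma\ge4\delta$ from $A_*$. Then
\[
\E T_i\ge\gamma^2/2-\delta\gamma\ge\gamma^2/4,\qquad \E T_i^2\le5s^2\gamma^2 .
\]
Truncation changes the mean by at most $\E T_i^2/(40s^2)\le\gamma^2/8$. By Bernstein's inequality, $A_*$ fails to beat $B$ with probability at most $\exp(-cn\gamma^2/s^2)$.

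The matrices of rank at most $2r$ and unit Frobenius norm have a $u$-net of size at most $(9/u)^{2r(d+1)}$ for $0<u\le1$ \cite[Lemma 3.1]{CP}. Hence, for integers $l\ge4$, at most $(Cl)^{CrM}$ points of $\mathcal N$ lie within distance $(l+1)\delta$ of $A_*$. For $C_4$ large,
\[
\sum_{l\ge4}(Cl)^{CrM}e^{-cC_4l^2rM}\le e^{-rM}\le1/d .
\]
So with probability at least $1-1/d$, the point $A_*$ beats every point at distance at least $4\delta$ from it. On this event the estimator is within distance $4\delta$ of $A_*$, and within $5\delta$ of $A_0$. \qed

\section{Conclusion}\label{sec:conclusion}

We have determined how much of the logarithmic factor can be removed from the error of the penalized Huber estimator under finite variance noise, when the sampling is uniform, $a\asymp\sigma$ and $m^{9/5+\varepsilon}\le n\le m_1m_2$. All of it can be removed if and only if $rM\gtrsim m\log d$. Otherwise the factor $\omega$ in \eqref{omega} remains under every tuning, although the minimax rate does not contain it.

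The lower bounds say nothing about sample sizes outside this range. The exponent $9/5$ comes from the rank estimate in Step 3 of the proof of Lemma \ref{lem:main}, and we do not know whether the factor $\omega$ persists under much sparser sampling. We also do not claim that the power of $d$ in Theorem \ref{thm:ls} is sharp. It would be interesting to find the exact number of noise moments that the least squares and square-root estimators need.

\end{document}
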